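# Exponentially Accurate Black-Box Debiasing for Conditional Sampling: A Characterization and the Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ map a prior $\pi$ to the output law of a conditional sampler, such as the Bayes rule or a trained generative model. Given $n$ i.i.d. draws from $\pi$, we want an output whose law, averaged over the draws, is close to $f(\pi)$. We determine when the error can be exponentially small, on an arbitrary sample space. Bounded schemes achieve this if and only if the plug-in method is asymptotically unbiased and $f$ has a bounded holomorphic extension to complex priors of total variation norm below $1+r$, for some $r>0$. In that case an explicit black-box jackknife of the Bayesian bootstrap has bias $\mathcal O(e^{-cnr^2})$ for $r\le1$ and variance $\mathcal O(1/n)$, with no dependence on the sample space. Under a domination condition its output is a probability measure for every dataset. The order $r^2$ of the exponent is optimal on every infinite space, even among samplers that know $f$. On a finite space we find the exact exponent of each dominated map. It is asymptotic to $4r$ as $r\to0$, whatever the size of the space.

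## 1 Introduction

A conditional sampler can be viewed as a map $f$ that sends a prior $\pi$ to a distribution $f(\pi)$, with the observation held fixed. In applications $\pi$ is known only through training data $X_1,\dots,X_n$, and $f$ is run on their empirical distribution $\hat\pi$. The law of the resulting output is $\mathbb Ef(\hat\pi)$, which typically differs from $f(\pi)$ at order $1/n$.

Cui and Liu [5] reduced this bias to $\mathcal O(n^{-k})$, for each fixed $k$, by combining runs of $f$ on iterated bootstrap samples. Their proofs cover the Bayes rule with a bounded likelihood, and smooth maps on a finite alphabet. Their approximation is a signed measure. They asked for the best possible rate, and conjectured that black-box debiasing extends to general samplers such as diffusion models.

For the Bayes rule, rejection sampling already has exponentially small error. A general black box offers no accept–reject step. Moreover, for a continuous prior $\hat\pi$ never approaches $\pi$ in total variation. We answer the following question in this generality.

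*Which maps $f$ can be imitated from $n$ samples with exponentially small error, and what is the best exponent?*

**Contribution.** The answer depends on how far $f$ continues into the complex measures of mass one.

- **Characterization and black-box scheme.** If $f$ continues to norm $1+r$, Algorithm 1 has bias $\mathcal O(e^{-cnr^2})$ on any space (Theorem 1). Under a domination condition it is nonnegative, and it can be turned into an exact sampler (Corollary 1). Such a continuation is also necessary for exponentially small bias (Theorem 2).
- **Matching lower bound.** On every infinite space, some map in this class forces bias $e^{-Cnr^2}$ on all samplers (Theorem 3).
- **Exact exponent for discrete priors.** On a finite space the optimal exponent of each dominated map is an explicit function of its radius of continuation, asymptotic to $4r$ (Theorem 4).

At high accuracy, the worst-case sample size per digit is therefore of order $1/r$ on every finite space and of order $1/r^2$ on every infinite one. Section 5 verifies the assumptions for generative models of any architecture trained by noisy projected gradient descent.

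---

**Algorithm 1** Jackknifed Bayesian Bootstrap

**Input:** data $X_1,\dots,X_n$, a black box $f$, an order $0\le k<n$.

1. For $m=n-k,\dots,n$, let $V_mf$ be the average of $f\big(\sum_{i\in I}W_i\delta_{X_i}\big)$ over a uniform $m$-element set $I\subset[n]$ and weights $(W_i)_{i\in I}\sim\mathrm{Dirichlet}(1,\dots,1)$.
2. Form
$$J_{n,k}f=\sum_{i=0}^k(-1)^i\binom ki\binom{n-i+k}{k}V_{n-i}f .$$
3. Return $J_{n,k}f$, or a draw from it when it is nonnegative.

---

The coefficients in step 2 sum to one. "Black box" means that only the laws $f(p)$, at ordinary priors $p$, are used. Our results concern the number of training samples and make no claim about running time.

## 2 Related work

**Bias Reduction.** The jackknife goes back to Quenouille [16]. Jiao and Han [8] analyze it and the iterated bootstrap in the binomial model. For smooth functionals on Banach spaces, the bounds of [3, 10] involve an effective dimension of the parameter. Closest to Theorem 1, Chassagneux, Szpruch and Tse [4] expand $\mathbb EF(\hat\pi)$ to any fixed order in $1/n$, using derivatives on the space of measures, and then extrapolate. We let the order grow linearly in $n$ and control the estimator on every dataset, which is what gives positivity.

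**Bernoulli Factories.** Nacu and Peres [13] showed that real analyticity governs when a coin of bias $g(q)$ can be simulated from $q$-coins with exponential tails. Theorem 2 and Corollary 1 are counterparts for arbitrary input and output spaces. Koskela et al. [11] construct factories whose number of tosses is independent of the outcomes, and conjecture that exponential tails are possible for a suitable class of functions. The sampler of Corollary 1 has both properties.

**Selection from Candidates.** When the target has density at most $C$ with respect to the prior, the minimax error of returning one of $n$ candidates is $(1-1/C)^n$ [12, 18]. Those methods exploit the form of the Bayes rule, and for that rule they improve on the general bound of Theorem 1.

**Approximation Theory.** The mean of Rubin's Bayesian bootstrap [17] is the genuine Bernstein–Durrmeyer operator [6]. Lemmas 1 and 2 below are dataset-level versions of identities known for Durrmeyer operators and their quasi-interpolants [2, 7, 15]. The ellipses in Lemma 4 are due to Baran [1], and Theorem 4 uses Siciak's approximation theorem [19]. Bernstein coefficients of univariate Chebyshev polynomials were bounded in [20]. Our lower bound combines Paninski's paired perturbations [14] with a Kahane–Salem–Zygmund random multilinear form [9].

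## 3 Problem setup and notation

### 3.1 Schemes and samplers

Let $\mathcal X$ and $\mathcal Z$ be measurable spaces, with singletons measurable in $\mathcal X$. Let $f$ map probability measures on $\mathcal X$ to probability measures on $\mathcal Z$. We assume that $f(\sum_iw_i\delta_{x_i})(A)$ is jointly measurable in $(w,x)$ for each measurable $A\subset\mathcal Z$.

A *scheme* $S_n$ measurably assigns to each dataset of size $n$ a signed measure on $\mathcal Z$ of mass one. It is a *sampler* if this measure is always nonnegative. A sequence of schemes is *bounded* if $|S_n(A)|$ is bounded uniformly in $n$, $A$ and the data. Put
$$\operatorname{bias}(S_n)=\sup_\pi\sup_A\big|\mathbb E_\pi S_n(A)-f(\pi)(A)\big|,\qquad R_n(f)=\inf_{\text{samplers }S_n}\operatorname{bias}(S_n).$$
The samplers in this infimum may depend on $f$ in any way.

### 3.2 Complex priors

For a finitely supported complex measure $z$ on $\mathcal X$, let $|z|$ be its variation and $\|z\|=\sum_x|z(\{x\})|$. Define
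$$\Omega_r=\{z\text{ finitely supported}:\ z(\mathcal X)=1,\ \|z\|<1+r\}.$$
A function on $\Omega_r$ is *holomorphic* if, on the measures carried by any fixed finite set, it is a holomorphic function of the masses. Such a function is determined by its values at probability measures.

**Notation.** As in [5], $B_nF(\pi)=\mathbb E_\pi F(\hat\pi)$. We write $(n)_l=n(n-1)\cdots(n-l+1)$, and $\Delta$ for a finite probability simplex. For a positive measure $\mu$ on $\mathcal X$, put $\mu K=\int f(\delta_x)\,\mu(dx)$. The symbol $\lesssim$ hides an absolute constant.

## 4 Main result

### 4.1 Debiased sampling under a general prior

**Assumption 1** (parameters $r,G$). For every measurable $A$:

1. $B_nf(\pi)(A)\to f(\pi)(A)$ for every prior $\pi$.
2. The function $f(\cdot)(A)$ extends from finitely supported priors to a holomorphic function on $\Omega_r$, with $|f(z)(A)|\le G$.

**Assumption 2** (parameters $r,G$). In addition, for all $A$, all finitely supported priors $\pi$ and all $z\in\Omega_r$,
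$$f(\pi)(A)\ge G^{-1}\,\pi K(A),\qquad |f(z)(A)|\le G\,|z|K(A).$$

**Theorem 1.** *Let Assumption 1 hold with $r\le1$, and let $1\le k+1\le nr^2/2000$. Then $|J_{n,k}f(A)|\le1+G$, and*
$$\operatorname{bias}(J_{n,k}f)\le G\Big(\frac{600(k+1)}{nr^2}\Big)^{k+1},\qquad \operatorname{Var}\{J_{n,k}f(A)\}\lesssim\frac{G^2}{nr^2}.$$
*In particular, $k+1=\lfloor nr^2/2000\rfloor$ gives bias at most $3Ge^{-nr^2/2000}$. If Assumption 2 also holds, then for every dataset and every $A$,*
$$|J_{n,k}f(A)-V_nf(A)|\le\frac{1300G^2}{nr^2}\,V_nf(A).\tag{1}$$
*Hence $J_{n,k}f$ is a sampler once $nr^2\ge1300G^2$.*

**Corollary 1.** *Under Assumptions 1 and 2 with $r\le1$, one can sample exactly from $f(\pi)$ using $N$ draws from $\pi$, where $N$ is independent of the data and $\mathbb P(N>n)=\mathcal O_{r,G}(e^{-nr^2/2000})$.*

Assumption 1 cannot be weakened.

**Theorem 2.** *A map $f$ admits a bounded sequence of schemes with bias $\mathcal O(e^{-\gamma n})$ for some $\gamma>0$ if and only if it satisfies Assumption 1 for some $r,G>0$.*

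The order $r^2$ of the exponent cannot be improved either.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<r\le1$ and $nr^2\ge\log(3/r)$, and let $\mathcal X$ have at least $Cnr$ points. Then some $f$ with $\mathcal Z=\{0,1\}$ satisfies Assumptions 1 and 2 with parameters $(r,2)$ and has*
$$R_n(f)\ge e^{-Cnr^2}.$$
*The same bound holds for the bias of every signed scheme with $\sup_\pi\mathbb E_\pi S_n(\{1\})^2\le e^{2nr^2}$. If $\mathcal X$ is infinite, a single $f$ works for all large $n$.*

**Remark 1.** Fix $G\ge2$ and an infinite $\mathcal X$. By Theorems 1 and 3, the worst-case sample size needed for error $\varepsilon$ is $\Theta_G(r^{-2}\log(1/\varepsilon))$, once $\varepsilon$ is below a fixed power of $r/3$. Full knowledge of $f$ saves at most a constant factor over Algorithm 1 in the worst case.

**Remark 2.** Nonnegativity requires something beyond Assumption 1. Let $\pi=\mathrm{Bern}(q)$ and $f(\pi)=\mathrm{Bern}((2q-1)^2)$, and let a sampler output $1$ with probability $P(q)$. Cauchy–Schwarz gives $P(q)^2\le P(1/2)\{1+(2q-1)^2\}^n$. Taking $(2q-1)^2=1/n$ shows that $R_n(f)\gtrsim n^{-2}$.

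**Sketch proof for Theorems 1 and 3.** Deleting one data point changes the Bayesian bootstrap by an exact multiple of a second-order operator $L$. Algorithm 1 therefore equals $V_n$ applied to a polynomial in $L$, and its large alternating weights cancel on every dataset. The operator $L$ moves mass toward one point at a time, so Cauchy's estimate bounds it without reference to dimension. The $l$-th correction has size $(Cl/nr^2)^l$, and we stop when $l$ is of order $nr^2$.

For the lower bound, we hide a random form of degree $k\asymp nr^2$ in perturbations of a uniform prior on about $k/r$ atoms. Multiplying by the product of all the masses keeps the function bounded on $\Omega_r$, at a cost $e^{-\mathcal O(k)}$. The data determine each perturbation only weakly, so their correlation with the form is smaller still. Full proofs are in the appendices.

### 4.2 Debiased sampling under a discrete prior

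For $r>0$ put $t=\operatorname{arccosh}(1+r)$ and
$$\mathcal E(r)=t\,a(t),\qquad a(t)=\inf_{s>t}\frac{\log\cosh s}{s-t},$$
with $\mathcal E(\infty)=\infty$. To evaluate this, define for $0\le\alpha\le1$
$$\Lambda(\alpha)=\sup_{s\ge0}(\alpha s-\log\cosh s)=\tfrac{1+\alpha}2\log(1+\alpha)+\tfrac{1-\alpha}2\log(1-\alpha).$$
We have $a(t)\le1$, and $\alpha\le a(t)$ exactly when $\Lambda(\alpha)\le\alpha t$. The ratio $\Lambda(\alpha)/\alpha$ increases strictly and continuously from $0$ to $\log2$. Thus $a$ is the inverse of this ratio for $t<\log2$, and $a=1$ afterwards. It follows that $\mathcal E$ is continuous and increasing, with
$$\mathcal E(r)=\operatorname{arccosh}(1+r)\quad(r\ge1/4),\qquad \mathcal E(r)\sim4r\quad(r\to0).$$

**Theorem 4.** *Let $\mathcal X$ be finite, and let $r^*>0$ be the supremum of the $r$ for which $f$ satisfies Assumption 1 with some $G$. Suppose that Assumption 2 holds for each $r<r^*$, with $G$ depending on $r$. Then*
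$$\limsup_{n\to\infty}R_n(f)^{1/n}=e^{-\mathcal E(r^*)}.$$
*Each exponent below $\mathcal E(r^*)$ is attained, for large $n$, by a black-box sampler that evaluates $f$ at polynomially many priors and has variance $\mathcal O(1/n)$.*

**Remark 3.** The exponent in Theorem 4 does not depend on $|\mathcal X|$. Yet for small $r$ it fails on infinite spaces, by Theorem 3. The failure already occurs on alphabets of size proportional to $nr$.

## 5 Examples

**Bayes rule.** Let $f(\pi)(A)=\int_A\ell\,d\pi/\int\ell\,d\pi$ with $0<L_1\le\ell\le L_2$, and take $r=L_1/L_2$. On $\Omega_r$,
$$\Big|\int\ell\,dz\Big|\ge\frac{L_1+L_2}2-\frac{L_2-L_1}2(1+r)\ge\frac{L_1}2 .$$
Since $f(\delta_x)=\delta_x$, both assumptions hold with $G=4L_2/L_1$.

**Trained generative models.** Let the parameters of a model start from a fixed $\theta_0$ and follow
$$\theta_{i+1}=\operatorname{proj}\Big(\theta_i-\int v(\theta_i,x)\,\pi(dx)+\sigma\xi_i\Big),\qquad 0\le i<T,$$
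where $T\ge1$ and $\sigma>0$. Here $v$ is any bounded measurable update, such as a clipped gradient. The $\xi_i$ are independent standard Gaussians, and $\operatorname{proj}$ is the projection onto a Euclidean ball. The output is drawn from an arbitrary kernel $Q(\theta_T,\cdot)$, for example a conditional diffusion model. Let $f(\pi)$ be its law.

Let $\lambda$ be Lebesgue measure on the ball plus surface measure on its boundary. The law of $\operatorname{proj}(\mu+\sigma\xi)$ has a $\lambda$-density $p(\mu,\theta)$. It is a Gaussian density inside the ball, and a Gaussian integral along the outward ray on the boundary. So $p$ is entire in $\mu$. Uniformly in $\theta$, it is bounded for bounded complex $\mu$ and bounded away from zero for bounded real $\mu$. The formula
$$f(z)(A)=\int\prod_{i<T}p\Big(\theta_i-\int v(\theta_i,x)\,z(dx),\ \theta_{i+1}\Big)\,Q(\theta_T,A)\,\lambda(d\theta_1)\cdots\lambda(d\theta_T)$$
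is therefore a holomorphic extension. On $\Omega_r$ its modulus is at most a constant times $\int Q(\theta,A)\lambda(d\theta)$. At priors it is at least a positive constant times the same quantity. Part 1 of Assumption 1 follows from the law of large numbers and bounded convergence.

Both assumptions thus hold for every $r$, with $G$ depending on $r$ and on the training procedure. No smoothness of the network is needed.

## 6 Conclusion

For maps whose plug-in is asymptotically unbiased, exponentially accurate imitation by bounded schemes is equivalent to continuation into complex priors. One black-box scheme attains the optimal worst-case exponent on infinite spaces, up to an absolute constant, and under domination it needs no negative probabilities. On finite spaces we determined the exponent exactly. Two problems remain open: the sharp constant in front of $nr^2$, which we have not tried to optimize, and an efficient implementation of Algorithm 1.

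## A Proof of Theorem 1

For $F$ holomorphic on $\Omega_r$, define
$$LF(z)=\sum_xz(\{x\})\,\frac{d^2}{ds^2}F\big((1-s)z+s\delta_x\big)\Big|_{s=0},\qquad M_l=\prod_{d=0}^{l-1}\big(L+d(d+1)\big),$$
with $M_0$ the identity. Up to a constant, $L$ is the Fleming–Viot generator. If $z=\sum_iw_i\delta_{x_i}$, where the points may repeat, then in these coordinates
$$L=\sum_iw_i\partial_i^2-\sum_{i,j}w_iw_j\partial_i\partial_j.$$
In particular $LF$ is holomorphic. On a monomial of degree $d$,
$$Lw^\alpha=\sum_i\alpha_i(\alpha_i-1)w^{\alpha-e_i}-d(d-1)w^\alpha.\tag{2}$$
We apply $V_m$ and $J_{n,k}$ to scalar functions by the formulas of Algorithm 1.

**Lemma 1.** *For every dataset and $2\le m\le n$,*
$$V_{m-1}F=V_m\Big(F+\frac{LF}{m(m-1)}\Big).$$

*Proof.* By averaging over subsets, it suffices to treat $m=n$. Then $V_m$ is the mean over the simplex and $V_{m-1}$ is the mean over its facets. Polynomials are dense in $C^2$, so it suffices to check a monomial $w^\alpha$ of degree $d$ with $s$ nonzero exponents.

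Its mean over the simplex is $\mu=(m-1)!\,\alpha!/(m+d-1)!$. Its mean over the facets is
$$\frac{m-s}{m}\cdot\frac{(m-2)!\,\alpha!}{(m+d-2)!}=\mu\,\frac{(m-s)(m+d-1)}{m(m-1)}.$$
By (2), the mean of $Lw^\alpha$ over the simplex is $\mu\{(d-s)(m+d-1)-d(d-1)\}$. The claim follows from $m(m-1)-d(d-1)=(m-d)(m+d-1)$. ∎

Let $\bar J_{n-1,k}F$ be the average of $J_{n-1,k}F$ over the $n$ leave-one-out datasets.

**Lemma 2.** *For $n\ge2k+2$ and every dataset,*
$$J_{n,k}F=\sum_{l=0}^k\frac{(-1)^l}{l!\,(n-1)_l}V_nM_lF,\tag{3}$$
$$\bar J_{n-1,k}F-J_{n,k}F=\frac{(-1)^k}{k!\,(n)_{k+2}}V_nM_{k+1}F.\tag{4}$$

*Proof.* By Lemma 1, $J_{n,k}=V_n\,q_{n,k}(L)$, where
$$q_{n,k}(\lambda)=\sum_{i=0}^k(-1)^i\binom ki\binom{n-i+k}k\prod_{j=n-i+1}^n\Big(1+\frac\lambda{j(j-1)}\Big).$$
This polynomial has degree $k$ and leading coefficient $(-1)^k/\{k!\,(n-1)_k\}$.

Put $\lambda_d=-d(d+1)$ and $\theta_d(m)=\prod_{i=1}^d\frac{m-i}{m+i}$. For $j>d+1$,
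$$1+\frac{\lambda_d}{j(j-1)}=\frac{\theta_d(j-1)}{\theta_d(j)}.$$
For $d\le k$, the function $m\mapsto\binom{m+k}k\theta_d(m)$ is a polynomial of degree $k$ with leading coefficient $1/k!$. Its $k$-th difference is $1$, and therefore
$$q_{n,k}(\lambda_d)=1/\theta_d(n),\qquad 0\le d\le k.$$
So $q_{n,l}-q_{n,l-1}$ vanishes at $\lambda_0,\dots,\lambda_{l-1}$. These zeros and its leading coefficient determine it, and summing over $l$ gives (3).

By Lemma 1, the left side of (4) is $V_nq(L)F$ with
$$q(\lambda)=\Big(1+\frac\lambda{n(n-1)}\Big)q_{n-1,k}(\lambda)-q_{n,k}(\lambda).$$
This polynomial has degree $k+1$ and leading coefficient $(-1)^k/\{k!\,(n)_{k+2}\}$. It vanishes at $\lambda_0,\dots,\lambda_k$, which proves (4). ∎

**Lemma 3.** *Let $r\le1$, and suppose $|F(z)|\le\int b\,d|z|$ on $\Omega_r$ for a function $b\ge0$. Then, for $l\ge1$ and every finitely supported prior $\pi$,*
$$|M_lF(\pi)|\le(109\,l^2/r^2)^l\int b\,d\pi .$$

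*Proof.* For $0\le\rho\le r/2$, let $N_\rho(H)$ be the least constant such that $|H(z)|\le N_\rho(H)\int b\,d|z|$ whenever $\|z\|\le1+\rho$. Put $\eta=r/(6l)$, and suppose $\rho+3\eta\le r/2$.

If $\|z\|\le1+\rho$ and $|s|\le\eta$, the variation of $(1-s)z+s\delta_x$ is at most $(1+\eta)|z|+\eta\delta_x$. The latter has total mass
$$(1+\eta)\|z\|+\eta\le1+\rho+3\eta\le3/2.$$
Cauchy's estimate on $|s|=\eta$ gives
$$|LH(z)|\le\frac{2N_{\rho+3\eta}(H)}{\eta^2}\int\Big\{(1+\eta)\int b\,d|z|+\eta\,b(x)\Big\}|z|(dx)\le\frac{3N_{\rho+3\eta}(H)}{\eta^2}\int b\,d|z|.$$
Each of the $l$ factors of $M_l$ thus uses up $3\eta$ of the radius, and multiplies the constant by at most $3\eta^{-2}+l^2\le109\,l^2/r^2$. Since $N_{r/2}(F)\le1$ and $3\eta l=r/2$, the claim follows. ∎

*Proof of Theorem 1.* Let $F$ and $b$ be as in Lemma 3. For $1\le l\le nr^2/2000$, use $l!\ge(l/e)^l$, $(n-1)_l\ge(n/2)^l$ and $\mathbb EW_i=1/n$ to get
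$$\frac{|V_nM_lF|}{l!\,(n-1)_l}\le\Big(\frac{600\,l}{nr^2}\Big)^l\int b\,d\hat\pi,\qquad\text{where }\ \frac{600\,l}{nr^2}\le0.3 .\tag{5}$$
Since $600\sum_{l\ge1}l\,(0.3)^{l-1}<1300$, identity (3) gives
$$|J_{n,k}F-V_nF|\le\frac{1300}{nr^2}\int b\,d\hat\pi.\tag{6}$$
From now on let $F=f(\cdot)(A)$.

**Boundedness and positivity.** Taking $b\equiv G$ in (6) gives $|J_{n,k}F|\le1+G$. Under Assumption 2 we may take $b(x)=Gf(\delta_x)(A)$. Then $\int b\,d\hat\pi=G\,\hat\pi K(A)\le G^2V_nF$, which proves (1).

**Variance.** At a finitely supported prior, in directions $h,h'$ of mass zero, Cauchy's estimates give
$$|DF[h]|\le G\|h\|/r,\qquad|D^2F[h,h']|\le4G\|h\|\|h'\|/r^2.\tag{7}$$
Changing one data point therefore changes $V_nF$ by at most $2G/(nr)$. The Efron–Stein inequality gives $\operatorname{Var}(V_nF)\le2G^2/(nr^2)$. Combining this with (6) for $b\equiv G$ proves the variance bound.

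**Bias.** Take expectations in (4) with sample size $m$, and sum over $m>n$. We have $\sum_{m>n}1/(m)_{k+2}=1/\{(k+1)(n)_{k+1}\}$. By Lemma 3, the limit below exists and
$$\Big|\mathbb EJ_{n,k}F-\lim_{m\to\infty}\mathbb EJ_{m,k}F\Big|\le\frac{G\,\{109(k+1)^2/r^2\}^{k+1}}{(k+1)!\,(n)_{k+1}}\le G\Big(\frac{600(k+1)}{nr^2}\Big)^{k+1}.$$
By (6), the limit equals $\lim_m\mathbb EF(\Pi_m)$, where $\Pi_m=\sum_{i\le m}W_i\delta_{X_i}$. It remains to show that this is $F(\pi)$.

Let $\mu$ be a finitely supported prior. Let $\hat\mu$ be the empirical law of i.i.d. draws $Y_1,\dots,Y_p$ from $\mu$, and put $\mu_s=(1-s)\mu+s\hat\mu$. By symmetry,
$$B_pF(\mu)-F(\mu)=\int_0^1\mathbb E\,DF(\mu_s)[\delta_{Y_1}-\mu]\,ds.$$
Replacing $Y_1$ inside $\mu_s$ by an independent copy makes the expectation zero, and moves $\mu_s$ by at most $2/p$. So (7) gives $|B_pF(\mu)-F(\mu)|\le16G/(pr^2)$.

Apply this with $\mu=\Pi_m$. The $p$ draws from $\Pi_m$ use distinct indices, except with probability at most $\binom p2\frac2{m+1}$. That event is independent of the $X_i$, and on it the draws are i.i.d. from $\pi$. Hence
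$$|\mathbb EF(\Pi_m)-B_pF(\pi)|\le\frac{16G}{pr^2}+\frac{p^2}m.$$
Let $m\to\infty$ and then $p\to\infty$, and use part 1 of Assumption 1. ∎

*Proof of Corollary 1.* For large $n$ put $k_n=\lfloor nr^2/2000\rfloor-1$, and
$$S_n=J_{n,k_n}f,\qquad D_n=S_n-\bar J_{n-1,k_{n-1}}f.$$
The measure $D_n$ has mass zero. Since $k_n-k_{n-1}\in\{0,1\}$, (3)–(5) give
$$|D_n(A)|\le\varepsilon_n\,\hat\pi K(A),\qquad\varepsilon_n=2G\,(0.3)^{k_{n-1}+1}.$$
Using (1), choose $n_0$ so that $S_{n_0}\ge\hat\pi K/(2G)$ and $\varepsilon:=\sum_{n>n_0}\varepsilon_n\le1/(2G)$.

With probability $1-\varepsilon$, take $N=n_0$ and draw from $(S_{n_0}-\varepsilon\hat\pi K)/(1-\varepsilon)$. With probability $\varepsilon_n$, for $n>n_0$, take $N=n$ and draw from $\hat\pi K+D_n/\varepsilon_n$. All of these are probability measures. The output has law
$$\mathbb ES_{n_0}+\sum_{n>n_0}\mathbb ED_n=\lim_n\mathbb ES_n=f(\pi).$$
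The tail bound follows by summing the $\varepsilon_n$. ∎

## B Proof of Theorem 2

**Lemma 4.** *Let $Q$ be a polynomial of degree at most $j$ on the hyperplane $\{w\in\mathbb C^m:\sum_iw_i=1\}$, and let $\|Q\|_\Delta=\max_\Delta|Q|$. If $w$ lies in this hyperplane, $\|w\|_1=\cosh\tau$ and $0\le\tau<s$, then*
$$|Q(w)|\le e^{j\tau}\|Q\|_\Delta,\qquad|Q(w)|\le\|Q\|_\Delta^{1-\tau/s}\Big(\max_{\|w'\|_1=\cosh s}|Q(w')|\Big)^{\tau/s}.$$

*Proof.* Assume $\tau>0$, and write $w_i=(\alpha_i+\mathrm i\beta_i)^2$ with real vectors $\alpha,\beta$. Then $\alpha\cdot\beta=0$, $|\alpha|^2-|\beta|^2=1$ and $|\alpha|^2+|\beta|^2=\cosh\tau$. So $\alpha=u\cosh(\tau/2)$ and $\beta=u'\sinh(\tau/2)$ with $u,u'$ orthonormal. Define
$$w_i(\zeta)=\big(u_i\cosh(\zeta/2)+\mathrm i\,u_i'\sinh(\zeta/2)\big)^2.$$
This curve has $w(\tau)=w$, $\sum_iw_i(\zeta)=1$ and $\|w(\zeta)\|_1=\cosh(\operatorname{Re}\zeta)$. In particular it lies in $\Delta$ when $\operatorname{Re}\zeta=0$.

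Now $Q(w(\zeta))$ is a Laurent polynomial of degree at most $j$ in $e^\zeta$. The first bound is the maximum principle outside the unit disc. The second is Hadamard's three-circles theorem. ∎

**Lemma 5.** *If a bounded sequence of schemes has bias $\mathcal O(e^{-\gamma n})$, then for every $r$ with $\mathcal E(r)<\gamma$, Assumption 1 holds with some $G$.*

*Proof.* Let $|S_n(A)|\le B$, and put $P_n(\pi)=\mathbb E_\pi S_n(A)$. On the measures carried by a finite set, $P_n(z)=\int S_n(A)\,dz^{\otimes n}$ is a polynomial with $|P_n(z)|\le B\|z\|^n$.

Let $t=\operatorname{arccosh}(1+r)$, and choose $s>t$ with $t\log\cosh s<\gamma(s-t)$. For $\|z\|=\cosh\tau\le\cosh t$, Lemma 4 gives
$$|P_{n+1}(z)-P_n(z)|\le C\exp\Big[\frac ns\big\{\tau\log\cosh s-\gamma(s-\tau)\big\}\Big].$$
Here $C$ depends on neither $A$ nor the finite set. The expression in braces increases with $\tau$ and is negative at $\tau=t$. So $P_n$ converges uniformly on $\Omega_r$. The limit is a holomorphic extension of $f(\cdot)(A)$, bounded uniformly in $A$.

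For part 1 of the assumption, note that $n$ draws with replacement from $p$ data points use distinct indices with probability tending to one as $p\to\infty$. Hence $B_pP_n(\pi)\to P_n(\pi)$ for each $n$. The same then holds for the uniform limit $f(\cdot)(A)$. ∎

*Proof of Theorem 2.* Sufficiency follows from Theorem 1 with $\min(r,1)$ in place of $r$, using the plug-in for small $n$. Necessity follows from Lemma 5, because $\mathcal E(r)\to0$ as $r\to0$. ∎

## C Proof of Theorem 3

Put
$$p=\lceil2/r\rceil,\qquad k=\lceil e^{42}nr^2\rceil,\qquad N=kp.$$
Then $2\le p\le3/r$, $k\ge\log p$ and $2N\lesssim nr$. Choose distinct points $x_{j,i}^\pm\in\mathcal X$ for $j\in[k]$ and $i\in[p]$.

**Step 1: a multilinear form of small norm.** We claim that there are signs $\epsilon_{i_1\dots i_k}$ such that
$$T(y_1,\dots,y_k)=\sum_{i_1,\dots,i_k\in[p]}\epsilon_{i_1\dots i_k}\,y_{1,i_1}\cdots y_{k,i_k}$$
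satisfies
$$|T(y_1,\dots,y_k)|\le16^k\prod_j\|y_j\|_2\qquad(y_j\in\mathbb C^p).\tag{8}$$
Take independent uniform signs, and a $1/2$-net of the real unit sphere with at most $5^p$ points. By Hoeffding's inequality, the probability that $|T|>2\sqrt N$ at some $k$-tuple of net points is at most $2\cdot5^Ne^{-2N}<1$. Passing from the net to the real sphere costs a factor $2$ per argument. Passing to complex vectors costs at most another factor $2$ per argument. Finally, $2\sqrt{kp}\le4^k$ because $k\ge\log p$.

**Step 2: the map.** For a measure $z$, put
$$u_{j,i}^\pm=2Nz(\{x_{j,i}^\pm\}),\qquad y_{j,i}=\frac{u_{j,i}^+-u_{j,i}^-}2,$$
$$F(z)=(32e^{12})^{-k}\,T(y_1,\dots,y_k)\prod_{j,i}u_{j,i}^+u_{j,i}^- .$$
We show that $|F|\le1$ on $\Omega_r$. Let $u_j\in\mathbb C^{2p}$ collect the coordinates $u_{j,i}^\pm$ of block $j$. With sums over those coordinates, put
$$a_j=\sum\big(\sqrt{|u|}-1\big)^2,\qquad c_j=\sum\big(|u|-\operatorname{Re}u\big).$$
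Since $z(\mathcal X)=1$ and $\|z\|<1+r$, we have $\sum_jc_j\le2Nr\le6k$. Likewise the sum of $|u|-1$ over all $2N$ coordinates is at most $6k$. The inequality $\log v\le v-1-(\sqrt v-1)^2$ then gives
$$\prod_{j,i}|u_{j,i}^+u_{j,i}^-|\le\exp\Big(6k-\sum_ja_j\Big).$$
Within block $j$ we have
$$|u-1|^2=(|u|-1)^2+2(|u|-\operatorname{Re}u),\qquad\big||u|-1\big|\le\big|\sqrt{|u|}-1\big|\,(2+\sqrt{a_j}).$$
Therefore
$$\|y_j\|_2\le\|u_j-\mathbf 1\|_2\le2\sqrt{a_j}+a_j+\sqrt{2c_j}\le2e^{a_j+c_j}.$$
Multiplying these bounds and using (8) gives $|F|\le(32e^{12})^{-k}\,16^k\,2^k\,e^{12k}=1$.

Let $f(\pi)=\mathrm{Bern}(1/2+F(\pi)/4)$. The function $F$ is a polynomial in finitely many masses, and $F(\delta_x)=0$. So Assumptions 1 and 2 hold with $G=2$.

**Step 3: the priors.** Let $\sigma$ be uniform on $\{\pm1\}^{k\times p}$, and set
$$\pi_\sigma(\{x_{j,i}^\pm\})=\frac{1\pm\sigma_{j,i}/\sqrt p}{2N},\qquad Q(\sigma)=p^{-k/2}\,T(\sigma_1,\dots,\sigma_k).$$
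Then $\mathbb EQ=0$, $\mathbb EQ^2=1$ and $F(\pi_\sigma)=\beta Q(\sigma)$, where
$$\beta=(32e^{12})^{-k}(1-1/p)^{kp}\ge(128e^{12})^{-k}\ge e^{-17k}.$$

**Step 4: the data are nearly uncorrelated with $Q$.** Draw the data $X^n$ from $\pi_\sigma$. Each observation consists of a cell $(j,i)$ and a sign. The cells are uniform and independent of $\sigma$. Condition on them, and let $n_{j,i}$ be the cell counts.

The posterior of $\sigma$ is a product measure. Its means $\hat\sigma_{j,i}$ are independent and centered, and $\mathbb E(Q\mid X^n)=p^{-k/2}T(\hat\sigma)$. By Pinsker's inequality, $\mathbb E\hat\sigma_{j,i}^2/2$ is at most the mutual information between $\sigma_{j,i}$ and the signs seen in its cell. That information is at most $n_{j,i}/p$, because given $\sigma_{j,i}$ these signs are independent and each has Kullback–Leibler divergence at most $1/p$ from a fair sign.

The product of the counts of $k$ distinct cells has mean $(n)_k/N^k$. By orthogonality of the terms of $T(\hat\sigma)$,
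$$\mathbb E\big[\mathbb E(Q\mid X^n)^2\big]\le\Big(\frac{2n}{Np}\Big)^k\le\Big(\frac{nr^2}{2k}\Big)^k\le e^{-42k}.$$

**Step 5: conclusion.** Let $S=S_n(\{1\})$ satisfy $\mathbb ES^2\le e^{2nr^2}\le e^{2k}$, as every sampler does. Cauchy–Schwarz gives $|\mathbb E(QS)|\le e^{-20k}$. Since $\mathbb E|Q|\le1$,
$$\operatorname{bias}(S_n)\ge\mathbb E\Big[Q\big\{f(\pi_\sigma)(\{1\})-S\big\}\Big]\ge\frac\beta4-e^{-20k}\ge e^{-19k}.$$
As $k\lesssim nr^2$, this proves the first two claims.

If $\mathcal X$ is infinite, build a function $F_n$ for each admissible $n$, on disjoint sets of points. Use $F=\sum_nF_n/(2n^2)$ in place of the function of Step 2. The series converges uniformly and $|F|\le1$, so the assumptions still hold. At the priors used for a given $n$, all other terms vanish. Step 5 therefore applies with $\beta/(2n^2)$ in place of $\beta$, and gives the same bound for all large $n$. ∎

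## D Proof of Theorem 4

If $\limsup_nR_n(f)^{1/n}<e^{-\mathcal E(r^*)}$, then Lemma 5 and the continuity of $\mathcal E$ give Assumption 1 for some $r>r^*$. This is a contradiction, so it remains to construct samplers.

Let $|\mathcal X|=m$. A polynomial $Q$ of degree at most $n$ on $\Delta$ has a unique expansion
$$Q(w)=\sum_{|\nu|=n}Q[\nu]\binom n\nu w^\nu.\tag{9}$$
Thus $Q[\nu]$ is the only unbiased estimator of $Q$ that is a function of the data counts $\nu$. It depends only on the restriction of $Q$ to the face spanned by the support of $\nu$.

**Lemma 6.** *If $\deg Q\le j\le n$, then $|Q[\nu]|\le(n+1)^me^{n\Lambda(j/n)}\|Q\|_\Delta$.*

*Proof.* Let $\tilde Q$ be the right side of (9), viewed as a homogeneous polynomial on $\mathbb C^m$. Take $w$ with $|w_i|=\nu_i/n$ and $\sum_iw_i\ne0$, and write $|\sum_iw_i|=1/\cosh\tau$. Then $w/\sum_iw_i$ has norm $\cosh\tau$. By Lemma 4,
$$|\tilde Q(w)|\le e^{j\tau}(\cosh\tau)^{-n}\|Q\|_\Delta\le e^{n\Lambda(j/n)}\|Q\|_\Delta.$$
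By continuity the final bound holds on the whole torus $|w_i|=\nu_i/n$. Apply Cauchy's estimate and the standard bound $\binom n\nu(\nu/n)^\nu\ge(n+1)^{-m}$. ∎

**Lemma 7.** *For $j\ge m$ there is a linear projection $\mathcal I_j$ from $C(\Delta)$ onto the polynomials of degree at most $j$ with the following properties. It uses at most $(j+1)^m$ point evaluations, and its norm is at most polynomial in $j$. On each face, $\mathcal I_jF$ depends only on the restriction of $F$ to that face.*

*Proof.* For nonempty $I\subset[m]$, let $\mathcal P_I$ be the span of the monomials of degree $j$ with support exactly $I$. Choose $\dim\mathcal P_I$ nodes in the face $I$ that maximize the absolute value of the interpolation determinant. The Lagrange basis is then bounded by $1$ on that face, and on all of $\Delta$ by homogeneity. It vanishes on every face that does not contain $I$.

Visit the faces in order of increasing size. At face $I$, add the element of $\mathcal P_I$ that interpolates the current residual at the nodes of $I$. By induction this recovers each component of a homogeneous polynomial of degree $j$, and it has the stated dependence on faces. There are fewer than $2^m$ steps, and each multiplies the norm of the residual by at most $1+(j+1)^m$. ∎

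We use one published result, Siciak's theorem [19] combined with Baran's formula $\operatorname{arccosh}\|w\|_1$ for the extremal function of the simplex [1]. It states that if $F$ is holomorphic on $\{\sum_iw_i=1,\ \|w\|_1<\cosh\tau'\}$, then its uniform distance $d_j(F)$ on $\Delta$ from the polynomials of degree at most $j$ satisfies $\limsup_jd_j(F)^{1/j}\le e^{-\tau'}$.

Together with Lemma 7 and the uniform boundedness principle, this gives, for $\tau<\tau'$,
$$\|F-\mathcal I_jF\|_\Delta\le Ce^{-j\tau}\sup_{\|w\|_1<\cosh\tau'}|F(w)|.\tag{10}$$
The same bound holds within each face. From here on, constants may depend on $f$, $m$ and the fixed parameters, but not on $n$, $j$, $A$ or the data.

*Proof of Theorem 4.* Fix $0<\tau<\tau'<\operatorname{arccosh}(1+r^*)$ and $0<\alpha<a(\tau)$, and put $d=\lfloor\alpha n\rfloor$. With $F=f(\cdot)(A)$ and $H_j=\mathcal I_jF$, define
$$S_n(A)=H_d[\nu].$$
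This is a linear combination of polynomially many values of $f$, and it has mass one. By (10), its bias is $\mathcal O(e^{-\alpha\tau n})$. We show that it is nonnegative for large $n$.

Fix the data and restrict everything to the face that they span. Let $b_*=\max_if(\delta_{X_i})(A)$, so that
$$b_*\le n\,\hat\pi K(A)\le Cn\,V_nF.\tag{11}$$
On this face, Assumption 2 and (10) give $\|H_j-F\|_\Delta\le Cb_*e^{-j\tau}$. Put $k=\lfloor\sqrt n\rfloor$, and treat the degrees above and below $k$ separately.

**High degrees.** For $j\le d$ we have $n\Lambda(j/n)-j\tau\le-cj$, where $c=\tau-\Lambda(\alpha)/\alpha>0$. Applying Lemma 6 to each $H_j-H_{j-1}$ gives
$$\big|H_d[\nu]-H_k[\nu]\big|\le Cb_*(n+1)^me^{-ck}.$$

**Low degrees.** By (2), the operator $L+j(j-1)$ lowers the degree of a polynomial of degree $j$, and $L$ annihilates affine functions. So $M_{k+1}H_k=0$. By (4), $\mathbb EJ_{n,k}H_k$ does not change as the sample size increases with $k$ fixed. By (3), its limit is $H_k(\pi)$. Thus $J_{n,k}H_k$ is unbiased, and uniqueness gives $H_k[\nu]=J_{n,k}H_k$.

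Applying Lemma 4 to the terms of $F-H_k=\sum_{j>k}(H_j-H_{j-1})$ shows that $|F-H_k|\le Cb_*e^{-k\tau/2}$ for $\|w\|_1<\cosh(\tau/2)$. Then (6), with a constant function $b$, gives for large $n$
$$\big|H_k[\nu]-J_{n,k}F\big|\le Cb_*e^{-k\tau/2}.$$

By (11), the errors in both parts are $o(1/n)\,V_nF$. Together with (1), this yields
$$|S_n(A)-V_nf(A)|\le\frac Cn\,V_nf(A)$$
for every dataset and every $A$. So $S_n$ is a sampler for large $n$, and its variance is $\mathcal O(1/n)$, as is that of $V_nf(A)$. Finally, $\alpha\tau$ approaches $\mathcal E(r^*)$ as $\alpha\uparrow a(\tau)$ and $\tau\uparrow\operatorname{arccosh}(1+r^*)$. ∎
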